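# Warm-Started Regression Estimation on a Growing Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modha and Masry (1998) computed their prequential estimators by enlarging the sample step by step and starting each gradient descent from the previous fit. We study what this procedure computes when observations are added one at a time and each fit is obtained by gradient flow.

Our main result concerns two-factor networks over a fixed dictionary. We assume that the data are in general position and that the ratio of the two learning rates decreases strictly, however slowly. As the initial weights tend to zero, the network then recruits its hidden units in an order that does not depend on the responses. At sample sizes divisible by the dimension of a unit, it is a linear estimator. For analytic dictionaries, the curse of dimensionality therefore returns on Barron's class. In the same limit, finding one noiseless sinusoid among $m$ takes order $m$ observations, while training from scratch takes order $\ln m$.

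We also give two noiseless examples with a common learning rate. In the first, a three-factor network with polynomially small initial weights needs exponentially more observations when warm-started. In the second, a warm-started cosine unit finds a global minimum almost surely, while training from scratch does so with exponentially small probability.

**Keywords:** regression estimation, prequential model selection, warm start, gradient flow, linear estimators, curse of dimensionality

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with values in $\mathbb R^q\times\mathbb R$. We wish to estimate $s(x)=E[Y\mid X=x]$ by a network $f_\theta$. Write $\|\cdot\|$ for the norm of $L^2(P_X)$, $|\cdot|$ for the Euclidean norm, and
$$L_j(\theta)=\frac12\sum_{i=1}^j[Y_i-f_\theta(X_i)]^2 .$$

Prequential model selection needs a fitted network at every sample size. The rates proved by Modha and Masry (1998) assume that each fit is an exact constrained least-squares estimator. Their Remark 2.3 points out the gap between this assumption and backpropagation. Their Remark 3.4 proposes a heuristic: train on a growing sample, carrying the weights forward. They found it much faster than training from scratch. Figure 1 gives its idealization with blocks of one observation.

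> **Inputs:** observations $(X_i,Y_i)_{i\le n}$, a network $f_\theta$, and initial weights $\theta_0$
>
> **for** $j:=1$ **to** $n$
>
> &emsp; run gradient flow on $L_j$ from $\theta_{j-1}$ and call its limit $\theta_j$
>
> **endfor**
>
> **Output:** $\hat s_j^{\rm warm}:=f_{\theta_j}$ for $j\le n$

*Figure 1.* The warm-started estimator.

The *cold-started* estimator $\hat s_n^{\rm cold}$ is the limit of gradient flow on $L_n$ from $\theta_0$.

We ask whether the heuristic retains the statistical advantage of networks. That advantage comes from choosing hidden units to suit the regression function. Barron (1993) showed that no fixed linear space gives a dimension-free rate on his class. Our main result (Theorem 2.1) identifies a setting where warm starting removes this advantage altogether: every stage reaches a global minimum, yet the units are chosen without regard to the responses.

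### 1.1. Earlier work on warm starts

Sequential refitting is used to compute prequential code lengths for deep networks (Blier & Ollivier, 2018; Bornschein, Li, & Hutter, 2022). Experiments point in both directions. Ash and Adams (2020) found that warm starts can damage generalization even when the training error is equally small; see also Dohare et al. (2024). Wu, Dyer, and Neyshabur (2021) found settings where enlarging a randomly ordered sample helps.

Shin, Oh, Cho, and Yun (2024) explain the damage through an abstract process in which memorization prevents the learning of features. Our Theorem 3.1 realizes that idea for a gradient flow. Shin and Yun (2026) analyze a related loss of plasticity in matrix completion. We know of no earlier result in which training on a growing sample makes the choice of units independent of the responses.

### 1.2. Earlier work on small initial weights

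On a fixed sample, small initial weights favor adaptation. For diagonal linear networks, the limit is an interpolant of minimal $\ell^1$ norm (Woodworth et al., 2020). Units become active one after another, while the inactive ones accumulate their correlation with the residual (Berthier, 2023; Pesme & Flammarion, 2023; Kunin et al., 2025). Lemma 4.2 is a version of this known picture. The new step is to follow it along a growing sample, where the residual that recruits each unit lies in a line determined by the inputs.

Section 2 states the main result and its consequences. Section 3 presents two separations with a common learning rate. All proofs are in Section 4.

## 2. Regression estimation using two-factor networks

### 2.1. The networks

Fix a dictionary of $m$ units $\psi_g:\mathbb R^q\to\mathbb R^B$, and let
$$f_\theta(x)=\sum_{g=1}^m a_g\,w_g\cdot\psi_g(x),\qquad a_g\in\mathbb R,\quad w_g\in\mathbb R^B. \tag{1}$$
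Put $\beta_g=a_gw_g$. For $B=1$, the units may be sigmoids, or coordinates as in a diagonal linear network. For $B=2$, a unit may be a sinusoid with trainable amplitude and phase. Grouped parametrizations of this kind were studied by Li, Nguyen, Hegde, and Wong (2023).

Only the ratio of the two learning rates affects the limit of a stage. We call it $\rho_j^2$, so that stage $j$ follows
$$\dot a_g=-\rho_j^2\,\partial L_j/\partial a_g,\qquad \dot w_g=-\partial L_j/\partial w_g. \tag{2}$$
The initial weights are
$$a_g=\varepsilon^{e_g},\qquad w_g=0,\qquad e_g\in[1,9/8]. \tag{3}$$
The cold start uses the same initial weights and any fixed positive ratio.

**Assumption 2.1.** *The ratios do not depend on $\varepsilon$ and satisfy $\rho_1>\rho_2>\cdots>0$.*

At stage $j$, let $y=(Y_1,\dots,Y_j)$, and let $\Psi_g$ be the $j\times B$ matrix with rows $\psi_g(X_i)$. For a set $A$ of units, $\Psi_A$ places the matrices $\Psi_g$, $g\in A$, side by side. We write $\Psi$ when $A$ contains every unit.

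**Assumption 2.2.** *We have $n\le mB$, and every $\Psi_A$ has full rank at every stage $j\le n$.*

### 2.2. The limiting estimator

Figure 2 defines increasing sets of units. The responses are not among its inputs.

> **Inputs:** $X_1,\dots,X_n$ and $e_1,\dots,e_m$
>
> $A_0:=\emptyset$, and $d_g:=e_g$ for every $g$
>
> **for** $k:=0$ **to** $\lceil n/B\rceil-1$
>
> &emsp; use the matrices of stage $j=kB+1$
>
> &emsp; choose a unit vector $\nu_k\in\mathbb R^j$ orthogonal to the columns of $\Psi_{A_k}$
>
> &emsp; for $g\notin A_k$, put $h_g:=|\Psi_g^{\mathsf T}\nu_k|$
>
> &emsp; let $g^*\notin A_k$ minimize $d_g/h_g$, and let $\tau$ be the minimum
>
> &emsp; put $A_{k+1}:=A_k\cup\{g^*\}$, and $d_g:=d_g-\tau h_g$ for $g\notin A_{k+1}$
>
> **endfor**

*Figure 2.* The order in which units are recruited.

By Assumption 2.2, $\nu_k$ is unique up to sign and every $h_g$ is positive.

**Assumption 2.3.** *At every step of Figure 2, (a) the minimizer is unique, and (b) $\nu_k\cdot(Y_1,\dots,Y_{kB+1})\ne0$.*

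Part (a) holds for almost every vector of exponents. Indeed, once the earlier winners are specified, a tie is a nontrivial linear condition on the exponents. Part (b) holds for almost every vector of responses.

**Theorem 2.1.** *Fix the observations, and let Assumptions 2.1–2.3 hold. Let $j\le n$ and $A=A_{\lceil j/B\rceil}$. Stage $j$ converges to a global minimum of $L_j$, with value zero. As $\varepsilon\to0$, its final weights have the following properties.*

*(a) For $g\notin A$, $\beta_g\to0$. For $g\in A$, $\beta_g$ stays bounded and $a_g$ stays bounded away from zero.*

*(b) If $B$ divides $j$, then $(\beta_g)_{g\in A}\to\Psi_A^{-1}y$. Consequently,*
$$\lim_{\varepsilon\to0}\hat s_j^{\rm warm}(x)=\sum_{i=1}^jY_i\,\ell_{j,i}(x), \tag{4}$$
*where the functions $\ell_{j,i}$ do not depend on the responses.*

For $B=1$, equation (4) holds at every sample size. The theorem makes no assumption on the regression function or the noise.

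In the next two corollaries, $X$ is uniform on $[-1,1]^q$ and $Y=s(X)$. The exponents are independent and uniform on $[1,9/8]$, and independent of the inputs. Assumption 2.1 is in force.

**Corollary 2.1 (an exponential gap).** *Let*
$$\psi_g(x)=\sqrt2\,\big(\cos(\pi k_g\cdot x),\ \sin(\pi k_g\cdot x)\big),$$
*where $k_1,\dots,k_m$, $m\ge2$, are distinct vectors of positive integers. Let $s=\beta^\circ\cdot\psi_{g^\circ}$, where $\beta^\circ\ne0$ is fixed and $g^\circ$ is chosen uniformly and independently.*

*(a) For $n\le2m$, with probability at least $1-\lceil n/2\rceil/m$,*
$$\liminf_{\varepsilon\to0}\|\hat s_j^{\rm warm}-s\|^2\ge\|s\|^2\qquad\text{for every }j\le n.$$

*(b) There is a universal constant $C$ such that, for $0<\delta<1$ and $n\ge C\ln(m/\delta)$, with probability at least $1-\delta$,*
$$\lim_{\varepsilon\to0}\|\hat s_n^{\rm cold}-s\|^2=0.$$

Barron's class consists of functions with a Fourier measure $F$ satisfying $\int\|\omega\|_1\,|F|(d\omega)\le1$.

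**Corollary 2.2 (the curse of dimensionality).** *Suppose that the $mB$ components of the dictionary are real-analytic and linearly independent. Let $n\le mB$ and $p=B\lceil n/B\rceil$. Then some $s$ in Barron's class satisfies*
$$E\liminf_{\varepsilon\to0}\|\hat s_n^{\rm warm}-s\|^2\ \ge\ \frac{(2p)^{-2/q}}{16\pi^2q^2}. \tag{5}$$

This applies to linearly independent logistic units, however many there are. For fixed $B$ and $q>4$, the right side of (5) decays more slowly than the rate $\ln n/\sqrt n$ that Modha and Masry prove for their exact constrained estimators.

*Remark 2.1 (the mechanism).* A unit is recruited only when the active units can no longer interpolate. Since observations arrive singly, this happens when there is exactly one equation too many. The least-squares residual is then $(\nu_k\cdot y)\nu_k$. The responses multiply the growth rates of all inactive units by the same factor, so they determine when the next unit becomes active but not which unit it is.

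*Remark 2.2 (prequential loss).* In Corollary 2.1, Fatou's lemma gives, for $n\le m$,
$$\liminf_{\varepsilon\to0}E\sum_{j=1}^n\big[Y_j-\hat s^{\rm warm}_{j-1}(X_j)\big]^2\ge \frac n2\|s\|^2,$$
where $\hat s_0^{\rm warm}=0$. The computed prequential loss thus grows linearly over this range, although the model contains $s$ and a cold start recovers it early.

*Remark 2.3 (limitations).* Theorem 2.1 is a limit for fixed data. Its proof gives no useful rate, and we expect that $\varepsilon$ must be at least exponentially small in a power of $n$. The directions inside the units are fixed, and blocks of several observations are not treated.

A constant ratio of learning rates is also excluded. For $B=1$ this is necessary, because a mirror-descent representation then makes the final fit independent of the training path (Woodworth et al., 2020; Li, Wang, Lee, & Arora, 2022). For $B\ge2$ we conjecture, but have not proved, that a constant ratio gives the same conclusion for almost all data.

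## 3. Two separations with a common learning rate

In this section all weights have the same learning rate, and no limit is taken in the initialization.

### 3.1. A growing sample can prevent learning

Let $X$ consist of independent uniform signs, arranged in $m$ blocks $(\xi_g,\zeta_g)\in\{\pm1\}\times\{\pm1\}^D$. Let $Y=s(X)=\xi_1$. Consider the three-factor network
$$f_\theta(X)=\sum_{g=1}^ma_ga_g'\,w_g\cdot\psi_g(X),\qquad \psi_g(X)=\big(\xi_g,\ 2\zeta_g/\sqrt D\big),$$
started from $w_g=0$ and $a_g=a_g'=\varepsilon_g:=\varepsilon(1+g/m)$.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $m,N\ge2$, $0<\delta<1$, $D\ge CN^2\ln(mN/\delta)$, and $0<\varepsilon\le(mN)^{-C}$.*

*(a) With probability at least $1-\delta$, $\|\hat s_j^{\rm warm}-s\|^2\ge0.99$ for every $j\le N$.*

*(b) If $C\ln(m/\delta)\le n\le N$, then $\|\hat s_n^{\rm cold}-s\|^2\le40/n^2$ with probability at least $1-\delta$.*

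*On these events, the fits have zero training error.*

Taking $N=m$ gives an exponential gap, with the input dimension and $1/\varepsilon$ polynomial in $m$ for fixed $\delta$.

### 3.2. A growing sample can make optimization succeed

Let $u_1,\dots,u_q$ be the standard basis of $\mathbb R^q$, and put $u_0=0$. Suppose that $X$ takes values among the vectors $u_a-u_b$, $a\ne b$. Let $Y=\cos(w^\circ\cdot X)$ with $w^\circ\in\{0,\pi\}^q$, so each response is the parity of two bits. We fit one unit $f_w(x)=\cos(w\cdot x)$, starting from an independent uniform point of $[0,2\pi)^q$.

**Theorem 3.2.** *(a) For every such distribution, almost surely every stage of Figure 1 converges with zero training error.*

*(b) There are universal constants $c,C>0$ such that, for $q=3K$ with $K\ge2$, some such distribution has the following property. If $0<\delta<1$ and $n\ge CK\ln(K/\delta)$, then with probability at least $1-\delta$ over the sample, $\|\hat s_n^{\rm warm}-s\|=0$ for almost every initial point, while the cold start reaches a global minimum with conditional probability at most $e^{-cK}$.*

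The warm start here propagates phases along a spanning forest, a familiar way to solve noiseless synchronization problems. The traps for the cold start are twisted states of the kind studied by Wiley, Strogatz, and Girvan (2006).

## 4. Derivations

### 4.1. One stage of a two-factor network

In Sections 4.1 and 4.2, the constants $c,C>0$ and the $O(1)$ terms may depend on everything except $\varepsilon$ and time. We write $a\asymp1$ for $c\le a\le C$, and put $\Lambda=\ln(1/\varepsilon)$.

Within a stage, let $\rho$ be the current ratio parameter, $r=y-\Psi\beta$, and $z_g=\Psi_g^{\mathsf T}r$. Then
$$\dot a_g=\rho^2w_g\cdot z_g,\qquad\dot w_g=a_gz_g. \tag{6}$$

**Lemma 4.1.** *Suppose that $y\in\operatorname{range}\Psi$, and that initially $a_g>0$ and $\chi_g:=a_g^2-\rho^2|w_g|^2>0$ for every $g$. Then each $\chi_g$ is constant, and*
$$a_g\ge\sqrt{\chi_g},\qquad|\beta_g|\le a_g^2/\rho,\qquad\Big|\frac d{dt}\ln a_g\Big|\le\rho|z_g|. \tag{7}$$
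*With $M_g=a_g^2I+\rho^2w_gw_g^{\mathsf T}$, we also have*
$$\dot\beta_g=M_gz_g,\qquad \dot r=-\sum_g\Psi_gM_g\Psi_g^{\mathsf T}r,\qquad a_g^2I\preceq M_g\preceq2a_g^2I. \tag{8}$$
*The norm $|r|$ decreases at exponential rate at least $c\min_g\chi_g$, and the weights converge.*

**Proof:** Differentiating gives $\dot\chi_g=0$. Hence $\rho|w_g|<a_g$, and (7) and (8) follow from (6). The residual stays in $\operatorname{range}\Psi$, so (8) gives the stated decay. Thus $\int_0^\infty|z_g|\,dt<\infty$. Convergence follows from (7) and (6). ∎

Under Assumptions 2.1 and 2.2, the lemma applies at every stage. Indeed, stage $j-1$ ends with $\rho_{j-1}|w_g|<a_g$, so stage $j$ begins with
$$\chi_g\ge\big(1-\rho_j^2/\rho_{j-1}^2\big)a_g^2\ge c\,a_g^2. \tag{9}$$
At the first stage, and for a cold start, $\chi_g=a_g^2$ initially.

**Lemma 4.2.** *Consider a stage as in Lemma 4.1 and a set $A$ of units, possibly empty. Let $P$ be the orthogonal projection onto $\operatorname{range}\Psi_A$. Put $r^\circ=(I-P)y$ and $z_g^\circ=\Psi_g^{\mathsf T}r^\circ$. Suppose that:*

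1. *initially $\chi_g\ge ca_g^2$ for all $g$;*
2. *initially $a_g\asymp1$ for $g\in A$, and $\ln a_g=-d_g\Lambda+O(1)$ with $d_g>0$ for $g\notin A$;*
3. *$z_g^\circ\ne0$ for $g\notin A$, and $\tau=\min_{g\notin A}d_g/|z_g^\circ|$ is attained only at $g^*$.*

*Then, for small $\varepsilon$, there is a time $T$ at which $a_g\asymp1$ for $g\in A\cup\{g^*\}$ and*
$$\ln a_g(T)=-\big(d_g-\tau|z_g^\circ|\big)\Lambda+O(1),\qquad g\notin A. \tag{10}$$
*Moreover, there are $c_0,c_1>0$ such that $a_{g^*}(t)\ge c_0$ at every time $t\ge T$ at which $a_g(t)\le c_1$ for all $g\notin A\cup\{g^*\}$.*

**Proof:** Put $\mu(t)=\max_{g\notin A}a_g(t)^2$. Let $T$ be the first time at which $\mu=\eta$, where the small constant $\eta$ is chosen below. The residual is bounded, so (7) shows that $T\to\infty$ as $\varepsilon\to0$.

*Step 1: the residual.* By (7) and the first two hypotheses, $a_g\ge c$ throughout the stage for $g\in A$. Equations (7) and (8) therefore give
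$$|(I-P)r-r^\circ|\le C\mu,\qquad\frac d{dt}|Pr|\le-c|Pr|+C\mu. \tag{11}$$
For $t\le T$, it follows that
$$|r(t)-r^\circ|\le C(e^{-ct}+\eta),\qquad \int_0^t|r-r^\circ|\le C+C\int_0^t\mu. \tag{12}$$
These constants do not depend on $\eta$.

For $g\notin A$, put $\kappa_g=\rho|z_g^\circ|$. Take $\eta$ small and a constant $t_0$ large enough that
$$\rho|z_g-z_g^\circ|\le\kappa_g/8\qquad\text{on }[t_0,T],\quad g\notin A.$$

*Step 2: alignment.* Fix $g\notin A$ and omit its index. Let $v=z^\circ/|z^\circ|$ and $\omega=\rho\,w\cdot v/a\in(-1,1)$. On $[t_0,T]$, equation (6) gives
$$\Big|\frac d{dt}\ln a-\kappa\omega\Big|\le\frac\kappa8,\qquad \dot\omega\ge\kappa(1-\omega^2)-\frac\kappa4 .$$
In particular, $\dot\omega\ge\kappa/2$ whenever $|\omega|\le1/2$.

The inequality $\omega\le-1/2$ can thus hold only on an initial interval. On that interval, $\ln a$ decreases at rate at least $3\kappa/8$. Its length is bounded, because $a(t_0)\le Ca(0)$ while always $a\ge\sqrt\chi\ge ca(0)$. Hence there is a constant $t_1$ such that, for every $g\notin A$,
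$$\omega_g\ge\frac12,\qquad\frac d{dt}\ln a_g\ge\frac{3\kappa_g}8\qquad\text{on }[t_1,T]. \tag{13}$$

*Step 3: growth.* By (13), $T$ is finite and $\int_0^T\mu\le C$. Then (12) yields
$$\int_0^T|r-r^\circ|\le C. \tag{14}$$
For $g\in A$ we have $z_g=\Psi_g^{\mathsf T}(r-r^\circ)$, so (7) gives $a_g(T)\asymp1$.

For $g\notin A$, let $u=a(1+\omega)$. From (6),
$$\dot u=\rho(\rho w+av)\cdot z=\kappa u+O\big(a|r-r^\circ|\big).$$
On $[t_1,T]$ we have $a\le u\le2a$. Integrating $\dot u/u$ and using (14), we obtain
$$\ln a_g(T)=-d_g\Lambda+\kappa_gT+O(1).$$
The maximum of the left side over $g\notin A$ is $\frac12\ln\eta$. Therefore $\rho T=\tau\Lambda+O(1)$. This proves (10), and shows that $a_{g^*}(T)^2=\eta$ for small $\varepsilon$.

*Step 4: the new unit stays active.* At time $T$, (13) gives
$$z_g^\circ\cdot\beta_g=|z_g^\circ|a_g^2\omega_g/\rho\ge ca_g^2,\qquad g\notin A.$$
Using (12),
$$|r(T)|^2=|r^\circ|^2-2\sum_{g\notin A}z_g^\circ\cdot\beta_g+O(\eta^2)+o(1)\le|r^\circ|^2-c\eta+C\eta^2+o(1),$$
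where $c$ and $C$ do not depend on $\eta$. We choose $\eta$ small enough that this gives $|r(T)|\le|r^\circ|-c'$ for some $c'>0$.

The residual norm never increases. On the other hand, the first inequality in (11) gives $|r|\ge|r^\circ|-C\mu$ at all times. Hence $\mu(t)\ge c'/C$ for $t\ge T$, which proves the last assertion. ∎

### 4.2. The main theorem and its corollaries

**Proof of Theorem 2.1:** Convergence with zero training error follows from Lemma 4.1 and (9).

We show by induction that, after stage $j$,
$$a_g\asymp1\quad(g\in A_k),\qquad\ln a_g=-d_g\Lambda+O(1)\quad(g\notin A_k). \tag{15}$$
Here $k=\lceil j/B\rceil$, and the numbers $d_g>0$ are those left after $k$ steps of Figure 2. For $j=0$, this is (3). Suppose that (15) holds after stage $j-1$, with active set $A_k$.

*Case 1: $j\le kB$.* The matrix $\Psi_{A_k}$ has full row rank. By (7) and (9), its units satisfy $a_g\ge c$ throughout stage $j$. Equation (8) gives $|r(t)|\le Ce^{-ct}$. By (7), every $\ln a_g$ changes by $O(1)$, so (15) is preserved.

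*Case 2: $j=kB+1$.* Apply Lemma 4.2 with $A=A_k$. Now
$$r^\circ=(\nu_k\cdot y)\nu_k,\qquad|z_g^\circ|=|\nu_k\cdot y|\,h_g.$$
The hypotheses of the lemma follow from (9), (15), and Assumptions 2.2 and 2.3. The nonzero factor $|\nu_k\cdot y|$ affects neither the minimizer $g^*$ nor the products $\tau|z_g^\circ|$. Thus (10) is exactly the update in Figure 2.

After time $T$, consider the interval on which all units outside $A_{k+1}$ satisfy $a_g\le c_1$. On it, the units of $A_{k+1}$ satisfy $a_g\ge c$. Since $\Psi_{A_{k+1}}$ has full row rank, $|r(t)|\le Ce^{-c(t-T)}$. Each $a_g$ therefore changes by a bounded factor. The units outside $A_{k+1}$ have $a_g(T)=o(1)$, so they cannot reach $c_1$. The interval is unbounded, and (15) holds at the end of the stage.

Part (a) follows from (15) and (7). If $B$ divides $j$, then $\Psi_A$ is invertible, and $\Psi\beta=y$ gives part (b). ∎

The next lemma treats the cold start.

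**Lemma 4.3.** *Suppose that $y=\Psi_1\beta^\circ$, that $\Psi_1$ has full column rank, and that*
$$0<|\Psi_g^{\mathsf T}y|\le\tfrac14|\Psi_1^{\mathsf T}y|\qquad(2\le g\le m).$$
*As $\varepsilon\to0$, the cold-started coefficients tend to $(\beta^\circ,0,\dots,0)$.*

**Proof:** Apply Lemma 4.2 with $A=\emptyset$. Unit 1 is the winner, and every remaining exponent in (10) is at least $1-\frac14\cdot\frac98=\frac{23}{32}$. Put $\mu=\max_{g\ne1}a_g^2$ and $\Delta=\beta_1-\beta^\circ$. Then $\mu(T)\le C\varepsilon^{23/16}$. Since $r=-\Psi_1\Delta+O(\mu)$,
$$|\Delta|\le C(|r|+\mu). \tag{16}$$

Let $P_1$ project onto $\operatorname{range}\Psi_1$, and put $T'=T+\Lambda^2$. On $[T,T']$, as long as $\mu\le\varepsilon$, we have $a_1\ge c_0$ and hence
$$|(I-P_1)r|\le C\mu,\qquad\frac d{dt}|P_1r|\le-c|P_1r|+C\mu.$$
The integral of $|r|$ over this interval is at most $C+C\varepsilon\Lambda^2$. By (7), $\mu$ changes by a bounded factor, so it never reaches $\varepsilon$. At time $T'$, each of $\mu$, $|r|$ and $|\Delta|$ is therefore $O(\varepsilon^{23/16})$.

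The identity $a_1^4-\chi_1a_1^2=\rho^2|\beta_1|^2$ expresses $M_1$ as a function of $\beta_1$. Near $\beta^\circ\ne0$, this function is Lipschitz and positive definite, uniformly in $\varepsilon$. Let $M^\circ$ be its value at $\beta^\circ$, and define
$$V=\frac1{2\rho^2}\sum_{g\ne1}a_g^2+\frac12\Delta^{\mathsf T}(M^\circ)^{-1}\Delta.$$
We have $\sum_{g\ne1}\beta_g\cdot z_g+\Delta\cdot z_1=-|r|^2$. For small $\Delta$, equations (6) and (8) thus give
$$\dot V\le-|r|^2+C|\Delta|^2|r|.$$

While $t\ge T'$ and $V\le\varepsilon^{5/4}$, inequality (16) and the monotonicity of $|r|$ give $|\Delta|\le C\varepsilon^{5/4}$. Hence $\dot V\le C\varepsilon^{5/2}|r|$. Since every $\chi_g\ge\varepsilon^{9/4}$, Lemma 4.1 gives
$$\int_{T'}^\infty|r|\le C\varepsilon^{-9/4}|r(T')|.$$
It follows that $V\le C\varepsilon^{23/16}$. Thus $V$ never reaches $\varepsilon^{5/4}$, and the lemma follows. ∎

We use one standard fact. If $j$ real-analytic functions are linearly independent, their $j\times j$ matrix of values at independent uniform points is almost surely invertible. This follows by induction: expansion along the last row gives a nonzero analytic function of the last point.

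In both corollaries, Assumptions 2.2 and 2.3(a) therefore hold almost surely. Apply the same fact to $s$ together with the components of each possible set of units. It shows that Assumption 2.3(b) holds almost surely on the event that $s$ is outside the span of the units in $A_{\lceil n/B\rceil}$.

**Proof of Corollary 2.1:** The set $A_{\lceil n/2\rceil}$ is independent of $g^\circ$, so it contains $g^\circ$ with probability $\lceil n/2\rceil/m$. Otherwise, Theorem 2.1 gives $\beta_{g^\circ}\to0$ at every stage. The dictionary is orthonormal, which proves (a).

The vector $n^{-1}\Psi_g^{\mathsf T}y$ has mean $\beta^\circ$ if $g=g^\circ$, and mean zero otherwise. Each coordinate is an average of independent terms bounded by $2|\beta^\circ|$. By Hoeffding's inequality, with probability at least $1-\delta$, all $2m$ coordinates are within $|\beta^\circ|/8$ of their means. Since
$$\frac{\sqrt2/8}{1-\sqrt2/8}<\frac14,$$
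the upper bound required in Lemma 4.3 holds. Its rank and nonvanishing conditions hold almost surely by analyticity. This proves (b). ∎

**Proof of Corollary 2.2:** We use the orthogonality argument of Barron (1993). Let $W$ be the span of the units in $A_{\lceil n/B\rceil}$. It has dimension $p$ and does not depend on $s$. For analytic $s$, almost surely
$$\liminf_{\varepsilon\to0}\|\hat s_n^{\rm warm}-s\|\ge\operatorname{dist}(s,W).$$
This follows from Theorem 2.1 if $s\notin W$, and is trivial otherwise.

Put $J=\lceil(2p)^{1/q}\rceil$, and consider
$$s_k(x)=\frac{\cos(\pi k\cdot x)}{\pi qJ},\qquad k\in\{1,\dots,J\}^q.$$
These functions belong to Barron's class, are orthogonal, and have squared norm $1/(2\pi^2q^2J^2)$. There are at least $2p$ of them. By Bessel's inequality, their average squared distance from $W$ is at least half their squared norm. Take expectations and use $J\le2(2p)^{1/q}$. ∎

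### 4.3. The separations with a common learning rate

**Proof of Theorem 3.1:** Here $a_g=a_g'$ at all times. Put $\beta_g=a_g^2w_g$, and define $r$ and $z_g$ as before. The flow satisfies
$$a_g^2=\varepsilon_g^2+|w_g|^2,\qquad\dot w_g=a_g^2z_g,\qquad\dot\beta_g=\big(a_g^4I+2a_g^2w_gw_g^{\mathsf T}\big)z_g.$$
It exists for all time, being the gradient flow of a smooth nonnegative function. The angle $\Theta_g=\arctan(|w_g|/\varepsilon_g)<\pi/2$ satisfies, for $w_g\ne0$,
$$\dot\Theta_g=\varepsilon_g\,\frac{w_g}{|w_g|}\cdot z_g\le\varepsilon_g|z_g|. \tag{17}$$

By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$|4\zeta_{g,i}\cdot\zeta_{g,k}/D|\le1/(100N)\qquad\text{for all }g\text{ and all distinct }i,k\le N.$$
We work on this event. At any stage, write $\boldsymbol\xi_g$ for the vector of observed values of $\xi_g$. Then
$$G_g:=\Psi_g\Psi_g^{\mathsf T}=4I+\boldsymbol\xi_g\boldsymbol\xi_g^{\mathsf T}+E_g,\qquad\|E_g\|_{\rm op}\le\frac1{100},\qquad3I\preceq G_g\preceq5NI.$$
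With $j$ observations, $G_g\boldsymbol\xi_g=(4+j)\boldsymbol\xi_g+E_g\boldsymbol\xi_g$. Therefore
$$|G_g^{-1}\boldsymbol\xi_g|\le\frac{301}{300}\,\frac{\sqrt j}{4+j}. \tag{18}$$
Set $\gamma=1/(160mN)$.

*Step 1: leaving the initial point.* Start from the initial weights with any $j\le N$ observations. Put $v_g=|\Psi_g^{\mathsf T}y|\ge\sqrt3|y|$. Suppose that some unit $g^*$ satisfies
$$\varepsilon_gv_g\le\Big(1-\frac1{2m}\Big)\varepsilon_{g^*}v_{g^*}\qquad(g\ne g^*). \tag{19}$$
Let $\eta=1/(40m\sqrt N)$, and let $T$ be the first time at which $|\Psi\beta|=\eta|y|$.

Before $T$, we have $|z_g-\Psi_g^{\mathsf T}y|\le\alpha v_g$, where $\alpha=1/(20m)$. Hence $w_g=\int a_g^2z_g$ makes an angle at most $\arcsin\alpha$ with $\Psi_g^{\mathsf T}y$. By (17),
$$(1-2\alpha)\varepsilon_gv_gt\le\Theta_g(t)\le(1+\alpha)\varepsilon_gv_gt.$$
Since $\Theta_{g^*}<\pi/2$, the time $T$ is finite. For $g\ne g^*$,
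$$\Theta_g(T)\le\frac\pi2\Big(1-\frac1{2m}\Big)\frac{1+\alpha}{1-2\alpha}\le\frac\pi2-2\gamma.$$
Also, at time $T$,
$$y\cdot\Psi\beta\ge\frac12\sum_gv_g|\beta_g|\ge\frac{\eta|y|^2}{3\sqrt N}.$$
Expanding $|y-\Psi\beta|^2$ gives $|r(T)|\le(1-\gamma)|y|$.

*Step 2: finishing a stage.* Suppose that $|r|\le(1-\gamma)|y|$ at some time in a stage. As long as $\Theta_g\le\pi/2-\gamma$ for all $g\ne g^*$, those units satisfy $a_g\le4\varepsilon/\gamma$. For large enough $C$,
$$\sqrt{5N}\sum_{g\ne g^*}|\beta_g|\le\varepsilon\le\gamma/2. \tag{20}$$
Because $|\Psi\beta|\ge\gamma$, it follows that $a_{g^*}^3\ge\gamma/(2\sqrt{5N})$. The residual decays at rate at least $3a_{g^*}^4$, so its remaining integral is bounded by a fixed power of $mN$.

By (17), each $\Theta_g$, $g\ne g^*$, increases by at most $\varepsilon$ times a fixed power of $mN$. For large enough $C$, this is less than $\gamma/N$. After Step 1, we can thus repeat this argument in $N$ stages without reaching the bound $\pi/2-\gamma$.

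The coefficient $\beta_{g^*}$ stays in the row space of $\Psi_{g^*}$. Each such stage therefore converges, with $r=0$ and
$$\beta_{g^*}=\Psi_{g^*}^{\mathsf T}G_{g^*}^{-1}(y-e),\qquad|e|\le\varepsilon. \tag{21}$$

*Step 3: the warm start.* At the first stage, every $v_g$ equals $\sqrt5$, so (19) holds with $g^*=m$. Suppose that stage $i$ has ended as in Step 2. The inner products of $\psi_m(X_{i+1})$ with the earlier rows form a vector within $1/(100\sqrt N)$ of $\pm\boldsymbol\xi_m$. By (18), (20) and (21), the next prediction has absolute value at most $i/(4+i)+0.01$. The next stage thus begins with
$$|r|\le1.01+\frac i{4+i}\le0.9\sqrt{i+1}\le(1-\gamma)|y|,$$
and Step 2 applies again. Hence $|\beta_1|\le\varepsilon$ through stage $N$. The coordinates of $X$ are orthonormal, so the squared error is at least $(1-\varepsilon)^2\ge0.99$.

*Step 4: the cold start.* Outside a further event of probability $\delta/2$, Hoeffding's inequality gives $|\boldsymbol\xi_g\cdot y|\le n/8$ for all $g\ne1$. For large enough $C$, these units satisfy
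$$v_g^2\le n^2/64+4.01n\le n^2/16,$$
whereas $v_1\ge n$. Thus (19) holds with $g^*=1$.

Put $\lambda=G_1^{-1}y$. Since $y=\boldsymbol\xi_1$, inequality (18) gives $|\lambda|\le1.01/\sqrt n$. The first coordinate $t$ of $\Psi_1^{\mathsf T}\lambda$ satisfies $(1-t)y=(4I+E_1)\lambda$, so $(1-t)^2\le17/n^2$. The other coordinates contribute
$$\frac4D\lambda^{\mathsf T}(4I+E_1)\lambda\le\frac{17}{n^2}$$
to the squared error. By (20) and (21), $\|\hat s_n^{\rm cold}-s\|\le\sqrt{34}/n+2\varepsilon\le\sqrt{40}/n$. ∎

**Proof of Theorem 3.2:** Put $\vartheta=w-w^\circ$ and $\vartheta_0=0$. Regard the input $u_a-u_b$ as an edge on the vertices $0,\dots,q$. Its squared error is $H(\vartheta_a-\vartheta_b)$, where $H(t)=(1-\cos t)^2$.

(a) Condition on the inputs. We show inductively that, after each stage, $\vartheta$ is constant modulo $2\pi$ on each connected component of the observed graph. The values on components not containing 0 are independent and uniform. This is true initially, and an edge within a component changes nothing.

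Suppose that the new edge joins two components. Almost surely, we can choose real representatives that are constant on each component and differ by some $t_0\in(-\pi,\pi)$. The total squared error starts at $H(t_0)$ and never increases. By continuity, every edge difference $t_e$ in the merged component remains in $[-|t_0|,|t_0|]$.

On this interval, $tH'(t)\ge cH(t)$ for some $c>0$. Summing over the vertices and observed edges of the component gives
$$\frac d{dt}\sum_a\vartheta_a^2=-\sum_et_eH'(t_e)\le-2cL_j.$$
Thus $L_j$ is integrable and nonincreasing, so it tends to zero. If the component contains 0, all its phases tend to zero. Otherwise their mean is conserved, and they tend to that mean. In the latter case the flow commutes with a common shift, so the limiting phase is again uniform and independent of the other components. This completes the induction.

(b) Take $K$ cycles of length four that meet only at vertex 0, and let $X$ be uniform on their $4K$ edges. The loss splits into $K$ terms involving disjoint parameters.

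On a cycle with equal edge counts, the phases $(\pi/2,\pi,3\pi/2)$ form a critical point of positive loss. It is a strict local minimum, since $H''(\pi/2)=2$. Choose a small closed ball around it on which the loss is positive and whose boundary has strictly higher loss than its center.

By continuity, there are a smaller ball and a constant $\eta\in(0,1)$ with the following property. Whenever the four counts are within a factor $1\pm\eta$ of a common value, the loss on the smaller ball is below its minimum on the boundary of the larger one. A flow starting in the smaller ball then stays at positive loss.

By Chernoff's inequality, with probability at least $1-\delta$, all counts are within a factor $1\pm\eta$ of $n/(4K)$. Every edge has then been observed, so (a) gives $\|\hat s_n^{\rm warm}-s\|=0$. For the cold start, each cycle begins in its smaller ball independently with a fixed probability $p_0>0$. The probability of reaching zero loss is at most $(1-p_0)^K$. ∎

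## References

Ash, J.T., & Adams, R.P. (2020). On warm-starting neural network training. *Advances in Neural Information Processing Systems, 33*.

Barron, A.R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory, 39*, 930–945.

Berthier, R. (2023). Incremental learning in diagonal linear networks. *J. Machine Learning Research, 24*.

Blier, L., & Ollivier, Y. (2018). The description length of deep learning models. *Advances in Neural Information Processing Systems, 31*.

Bornschein, J., Li, Y., & Hutter, M. (2022). Sequential learning of neural networks for prequential MDL. arXiv:2210.07931.

Dohare, S., et al. (2024). Loss of plasticity in deep continual learning. *Nature, 632*, 768–774.

Kunin, D., et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. Preprint.

Li, J., Nguyen, T.V., Hegde, C., & Wong, R.K.W. (2023). Implicit regularization for group sparsity. *International Conference on Learning Representations*.

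Li, Z., Wang, T., Lee, J.D., & Arora, S. (2022). Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *Advances in Neural Information Processing Systems, 35*.

Modha, D.S., & Masry, E. (1998). Prequential and cross-validated regression estimation. *Machine Learning, 33*, 5–39.

Pesme, S., & Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. *Advances in Neural Information Processing Systems, 36*.

Shin, B., Oh, J., Cho, H., & Yun, C. (2024). DASH: Warm-starting neural network training in stationary settings without loss of plasticity. *Advances in Neural Information Processing Systems, 37*.

Shin, B., & Yun, C. (2026). Implicit bias and loss of plasticity in matrix completion: Depth promotes low-rankness. Preprint.

Wiley, D.A., Strogatz, S.H., & Girvan, M. (2006). The size of the sync basin. *Chaos, 16*, 015103.

Woodworth, B., et al. (2020). Kernel and rich regimes in overparametrized models. *Conference on Learning Theory*.

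Wu, X., Dyer, E., & Neyshabur, B. (2021). When do curricula work? *International Conference on Learning Representations*.
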